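# A sharp threshold for the finite length of λ-self-contracted sequences, with an application to nonconvex line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the iterates of a nonconvex line search in $\mathbb R^N$, $N\ge2$, have finite length without the Kurdyka–Łojasiewicz property. A sequence is $\lambda$-self-contracted if $\|x^l-x^j\|\le\|x^l-x^i\|+\lambda\|x^j-x^i\|$ for all $i<j<l$. We prove that, in every norm, bounded $\lambda$-self-contracted sequences and curves have finite length when $\lambda<1/(N-1)$. In each $\ell_p$ norm with $1<p<\infty$, we construct a bounded curve of infinite length with $\lambda=1/(N-1)$. This settles the finite length problem for the $\lambda$-curves of Daniilidis, Deville and Durand-Cartagena. The Euclidean example is traced by gradient descent with an Armijo line search on a function with Lipschitz gradient. We close with an application to a smooth convex loss composed with a nonlinear map whose Jacobian is surjective at an accumulation point.

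## 1. Introduction

A line search receives a direction from another method and decides how far to travel along it. Sun, Cheng and Jiang [1] analysed such a search on top of an abstract method, their *Algorithm B*, for the problem
$$
\min_{x\in\mathbb R^N}\Phi(x),\tag{1}
$$
where $\Phi:\mathbb R^N\to\mathbb R$ is bounded below and may be nonconvex. From $x^k$, Algorithm B produces a point $y^k$, and $d^k=y^k-x^k$ is the search direction. The two standing assumptions come from [2].

**A.1** There is $\nu>0$ such that $\Phi(y^k)\le\Phi(x^k)-\nu\|d^k\|_2^2$ for all $k$.

**A.2** There is $\beta>0$ such that $\operatorname{dist}(0,\partial\Phi(y^k))\le\beta\|d^k\|_2$ for all $k$.

(In [1], A.1 is printed with the opposite sign but used as stated here.) The scheme is the following.

> **Algorithm 1: Algorithm B with line search [1]**
>
> **Require:** $\alpha>0$, $0<\eta<1$, $M\in\mathbb N$, and $x^0$.
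>
> **For** $k=0,1,2,\dots$
>
> **Step 1.** Compute $y^k$ from $x^k$ by Algorithm B, and put $d^k=y^k-x^k$.
>
> **Step 2.** Let $\eta_k$ be the first number $t$ among $1,\eta,\dots,\eta^M$ with $\Phi(y^k+td^k)\le\Phi(y^k)-\alpha t\|d^k\|_2^2$, or $0$ if there is none. Put $x^{k+1}=x^k+(1+\eta_k)d^k$.

It is shown in [1] that bounded iterates converge when $\Phi$ has a Lipschitz gradient and the Kurdyka–Łojasiewicz (KL) property. The underlying fact is *finite length*: $\sum_k\|x^{k+1}-x^k\|_2<\infty$. Finite length also improves the bound on the best subgradient norm after $k$ steps from $O(k^{-1/2})$ to $O(k^{-1})$.

The KL property can fail even for smooth convex functions [3]. The other classical route to finite length uses only the geometry of the iterates, through a condition of the following kind.

**A.3** For some norm and some $\lambda\in[0,1)$,
$$
\|x^l-x^j\|\le\|x^l-x^i\|+\lambda\|x^j-x^i\|\qquad\text{for all }i<j<l.\tag{2}
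$$

For $\lambda=0$ this is self-contractedness [4], which holds for many convex algorithms [5]. Bounded self-contracted curves have finite length in Euclidean space [6, 7, 8] and, by a theorem of Stepanov and Teplitskaya [9], in every finite-dimensional normed space. For $\lambda=1$, inequality (2) is the triangle inequality. The question is how large $\lambda$ can be before finite length is lost.

Daniilidis, Deville and Durand-Cartagena [10] introduced (2), with time reversed, under the name *$\lambda$-curve*. They proved finite length for bounded continuous Euclidean curves when $\lambda<1/N$, and in the plane for every $\lambda<1$. For $N\ge3$ they left open what happens from $\lambda=1/N$ on; their example of infinite length in $\mathbb R^3$ concerns a weaker cone property. Böhm and Daniilidis [5] recall the question and suggest its relevance to nonconvex algorithms. Durand-Cartagena and Tyson [11], building on Zolotov [12], treat sufficiently small $\lambda$ in a class of metric spaces.

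In this paper, we show that the threshold is $1/(N-1)$.

- For $\lambda<1/(N-1)$, a sequence or curve satisfying (2) has length at most $K(N,\lambda)$ times its diameter. The norm is arbitrary and no continuity is needed (Theorem 3.4).
- For $\lambda=1/(N-1)$, a bounded continuous curve can have infinite length in each $\ell_p$ norm, $1<p<\infty$ (Theorem 3.9). In the Euclidean norm, this happens for a run of Algorithm 1 on a function with Lipschitz gradient (Corollary 3.10).

The positive result rests on a condition that does not depend on the choice of norm. It says that each iterate stays robustly outside the convex hull of any $N$ later ones.

**A.4** There is $\rho\in(0,1]$ such that, for all $k$, all $j_1,\dots,j_N>k$ and all $t_1,\dots,t_N\ge0$,
$$
\Big\|\sum_{i=1}^Nt_i(x^{j_i}-x^k)\Big\|_2\ge\rho\sum_{i=1}^Nt_i\|x^{j_i}-x^k\|_2 .
$$

We prove that A.4 can replace the KL property in the convergence theorem of [1], and that it gives finite length (Theorem 3.6). With $N-1$ later iterates in place of $N$, finite length can fail.

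Section 2 collects definitions and standard facts. Section 3 proves the length bounds and their sharpness. Section 4 gives the application, and Section 5 concludes.

## 2. Preliminaries

Throughout, $N\ge2$, $\|\cdot\|$ is a norm on $\mathbb R^N$, and $\|\cdot\|_2$ is the Euclidean norm. A *norming functional* of $v\ne0$ is a linear functional $\phi$ of dual norm one with $\phi(v)=\|v\|$. We write $\partial\Phi$ for the limiting subdifferential; its graph is closed when $\Phi$ is continuous [13].

**Definition 2.1.** Let $I\subset\mathbb R$. A map $\gamma:I\to\mathbb R^N$ is *$\lambda$-self-contracted* if
$$
\|\gamma(t_3)-\gamma(t_2)\|\le\|\gamma(t_3)-\gamma(t_1)\|+\lambda\|\gamma(t_2)-\gamma(t_1)\|\qquad(t_1<t_2<t_3).
$$
Its *length* is the supremum of $\sum_k\|\gamma(t_{k+1})-\gamma(t_k)\|$ over finite increasing sequences in $I$. Its *diameter* is that of its image.

**Proposition 2.2.** *Let $\{z^k\}$ be $\lambda$-self-contracted with $0\le\lambda<1$, and put $\tau=2/(1-\lambda)$. Let $i\le j\le l$.*

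*(a) We have $\|z^j-z^i\|\le\tau\|z^l-z^i\|$. Hence $\operatorname{diam}\{z^i,\dots,z^l\}\le2\tau\|z^l-z^i\|$.*

*(b) If $\phi$ is a norming functional of $z^l-z^i$, then $\phi(z^j-z^i)\ge-\lambda\|z^j-z^i\|$.*

*Proof.* For (a),
$$
\|z^j-z^i\|\le\|z^l-z^i\|+\|z^l-z^j\|\le2\|z^l-z^i\|+\lambda\|z^j-z^i\|.
$$
For (b),
$$
\phi(z^j-z^i)=\|z^l-z^i\|-\phi(z^l-z^j)\ge\|z^l-z^i\|-\|z^l-z^j\|\ge-\lambda\|z^j-z^i\|.\qquad\square
$$

By (a), a bounded $\lambda$-self-contracted sequence converges for every $\lambda<1$. The issue is its length.

**Definition 2.3.** Let $0<\rho\le1$. A point $z$ is *$\rho$-separated* from a set $S$ if
$$
\Big\|\sum_{i=1}^Nt_i(s_i-z)\Big\|\ge\rho\sum_{i=1}^Nt_i\|s_i-z\|\qquad\text{for all }s_1,\dots,s_N\in S,\ t_1,\dots,t_N\ge0.
$$
Equivalently, every convex combination of at most $N$ unit vectors pointing from $z$ to points of $S\setminus\{z\}$ has norm at least $\rho$.

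We use four standard facts.

**(F1)** For $0<\rho\le1$, the unit sphere of any norm on $\mathbb R^N$ has a $\rho/2$-net of at most $(5/\rho)^N$ points. This follows by comparing volumes.

**(F2)** In suitable linear coordinates, $\|x\|_2\le\|x\|\le\sqrt N\|x\|_2$ for all $x$ (John's theorem [14]).

**(F3)** Let $u_1,\dots,u_r$ be Euclidean unit vectors with pairwise inner products at least $-\lambda$, where $\lambda\ge0$. Every convex combination of them satisfies
$$
\Big\|\sum_i a_iu_i\Big\|_2^2\ge(1+\lambda)\sum_i a_i^2-\lambda\ge\frac{1+\lambda}{r}-\lambda .
$$

**(F4)** (Whitney extension [15, Chapter VI].) Let $E\subset\mathbb R^N$, and let $f:E\to\mathbb R$ and $G:E\to\mathbb R^N$ be bounded by $A$. Suppose that for all $x,y\in E$,
$$
\|G(y)-G(x)\|_2\le A\|y-x\|_2,\qquad|f(y)-f(x)-\langle G(x),y-x\rangle|\le A\|y-x\|_2^2 .
$$
Then $f$ extends to a bounded $C^1$ function on $\mathbb R^N$ whose gradient extends $G$ and is $c_NA$-Lipschitz, where $c_N$ depends only on $N$.

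## 3. Convergence analysis

The proof in [10] places all later points in one convex cone. This is no longer possible for sequences with $\lambda\ge1/N$, because the later points may surround the current one. We show that they still avoid a hyperplane through it. The next lemma is a quantitative form of the observation behind the refinements of Carathéodory's theorem by Fenchel and by Hanner and Rådström [16].

**Lemma 3.1.** *Let $U$ be a finite nonempty set of Euclidean unit vectors. Suppose that every convex combination of at most $N$ of them has norm at least $\rho>0$. Then there is a unit vector $\xi$ with*
$$
|\langle\xi,u\rangle|\ge\rho\qquad\text{for all }u\in U.
$$

*Proof.* Let $X$ be the compact set of these convex combinations, and let $z$ be a point of $X$ of least norm. Put $\mu=\|z\|_2\ge\rho$ and $\xi=z/\mu$.

Write $z=\sum_{i=1}^ra_iu_i$ as a convex combination of points of $U$ with $r$ minimal. Then $r\le N$, every $a_i$ is positive, and the $u_i$ are affinely independent. Since $z$ minimizes the norm on their simplex and lies in its relative interior, $\langle\xi,u_i\rangle=\mu$ for all $i$.

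Let $u\in U$. If $r<N$, the segment $[z,u]$ lies in $X$, and so $\langle\xi,u\rangle\ge\mu$.

If $r=N$, the $u_i$ affinely span the hyperplane $\langle\xi,\cdot\rangle=\mu$. Therefore
$$
u+(\mu-\langle\xi,u\rangle)\xi=\sum_ib_iu_i\qquad\text{with }\sum_ib_i=1.
$$
Put $t=\min\{a_i/b_i:b_i>0\}>0$. The numbers $a_i-tb_i$ are nonnegative, one of them vanishes, and their sum is $1-t$. Hence $t\le1$, and the point
$$
tu+\sum_i(a_i-tb_i)u_i=\big((1-t)\mu+t\langle\xi,u\rangle\big)\xi
$$
belongs to $X$. Its norm would be less than $\mu$ if $|\langle\xi,u\rangle|<\mu$. $\square$

**Theorem 3.2.** *Let $z^0,\dots,z^n$ have diameter $D$. Suppose that each $z^k$ is $\rho$-separated from $\{z^j:j>k\}$, and put $\delta_k=\min_{j>k}\|z^j-z^k\|$. In the Euclidean norm,*
$$
\sum_{k<n}\delta_k\le C(N,\rho)D,\qquad C(N,\rho)=2\rho^{-3}(5/\rho)^N.\tag{3}
$$
*In any other norm, the same holds with the constant $\sqrt N\,C(N,\rho/\sqrt N)$.*

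*Proof.* By (F2), it suffices to treat the Euclidean norm. Deleting the indices with $\delta_k=0$ does not change the other $\delta_k$, so we may assume that the points are distinct.

For each $k<n$, apply Lemma 3.1 to the directions from $z^k$ to the later points. Replace the resulting vector by a point $\zeta_k$ of the net (F1) within distance $\rho/2$. Then
$$
|\langle\zeta_k,z^j-z^k\rangle|\ge\frac\rho2\|z^j-z^k\|_2\qquad(j>k).\tag{4}
$$
Fix a net point $\zeta$. Take the points $z^k$ with $\zeta_k=\zeta$, together with $z^n$, and join them by a polygonal path in increasing order of $\langle\zeta,\cdot\rangle$. By (4), this order is strict and the path has length at most $2D/\rho$.

Now delete the vertices other than $z^n$ in increasing order of their *indices*. When a vertex with two neighbours is deleted, join the neighbours. At the moment $z^k$ is deleted, all the other remaining vertices have larger indices.

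If $z^k$ is an endpoint, the length drops by at least $\delta_k$. Otherwise, let its neighbours be $z^k+au$ and $z^k+bu'$, with unit vectors $u,u'$ and $a,b\ge\delta_k$. Let $c$ be the distance between them. Since $N\ge2$, separation gives $\|u+u'\|_2\ge2\rho$, and so
$$
(a+b)^2-c^2=ab\|u+u'\|_2^2\ge4\rho^2ab .
$$
The length therefore drops by
$$
a+b-c\ge\frac{4\rho^2ab}{2(a+b)}\ge\rho^2\min\{a,b\}\ge\rho^2\delta_k .
$$
It follows that $\rho^2\sum_{\zeta_k=\zeta}\delta_k\le2D/\rho$. Summing over the net proves (3). $\square$

In a general norm, Proposition 2.2(b) is not symmetric in $j$ and $l$. We obtain separation only after cutting the later indices into blocks. For the next two results, fix $0\le\lambda<1/(N-1)$ and put
$$
\rho=\frac{1-(N-1)\lambda}{2N},\qquad Q=\lfloor(5/\rho)^N\rfloor .
$$
We say that $z^0,\dots,z^n$ has *rank at most $q$* if, for every $k<n$, the set $\{k+1,\dots,n\}$ splits into at most $q$ intervals $B$, called blocks, such that $z^k$ is $\rho$-separated from each set $\{z^j:j\in B\}$.

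**Lemma 3.3.** *A finite $\lambda$-self-contracted sequence of distinct points has rank at most $Q$.*

*Proof.* By (F1), the unit sphere splits into at most $Q$ cells of diameter at most $\rho$. Fix $k$, and put $u_j=(z^j-z^k)/\|z^j-z^k\|$ for $j>k$. For each cell that contains some $u_j$, mark the largest such $j$. Cutting after every marked index gives at most $Q$ blocks.

Let $v$ be a convex combination of at most $N$ vectors $u_i$ with indices in one block $B$. Some $u_j$ has weight $a\ge1/N$. Let $l$ be the marked index of the cell of $u_j$. Then $l\ge\max B$ and $\|u_l-u_j\|\le\rho$.

Let $\phi$ be a norming functional of $u_l$. We have $\phi(u_j)\ge1-\rho$, and Proposition 2.2(b) gives $\phi(u_i)\ge-\lambda$ for all $i\in B$. Thus
$$
\|v\|\ge\phi(v)\ge a(1-\rho)-\lambda(1-a)\ge\frac{1+\lambda}N-\lambda-\rho=\rho.\qquad\square
$$

**Theorem 3.4 (Finite length).** *Let $0\le\lambda<1/(N-1)$. There is a constant $K(N,\lambda)$ such that, in every norm on $\mathbb R^N$, every $\lambda$-self-contracted map of diameter $D$ has length at most $K(N,\lambda)D$.*

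*Proof.* It suffices to treat finite sequences $z^0,\dots,z^n$. After consecutive repetitions are removed, the points are distinct by Proposition 2.2(a). We show by induction on $q$ that such a sequence has length at most $K_qD$ if its rank is at most $q$. Lemma 3.3 then gives the theorem with $K=K_Q$.

For $q=1$, Proposition 2.2(a) gives $\|z^{k+1}-z^k\|\le\tau\delta_k$. By Theorem 3.2, we may take $K_1=\tau\sqrt N\,C(N,\rho/\sqrt N)$.

Let $q\ge2$. For $k<n$, let $b(k)$ be the last index of the first block of $k$, and put $b(n)=n$. Going from left to right, split $\{0,\dots,n\}$ into intervals $I_1,\dots,I_r$, each as long as possible subject to
$$
\max I_s\le b(k)\qquad\text{for all }k\in I_s .
$$
The part of the sequence indexed by $I_s$ has rank at most one.

For $s<r$, maximality gives an index $k_s\in I_s$ with $b(k_s)=\max I_s$. Put $k_r=n$. The subsequence $z^{k_1},\dots,z^{k_r}$ is $\lambda$-self-contracted. Its indices after $k_s$ all lie beyond the first block of $k_s$, so its rank is at most $q-1$. Its length $\ell^*$ is therefore at most $K_{q-1}D$.

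Let $D_s$ be the diameter of the points indexed by $I_s$ together with the next point, if there is one. By the case $q=1$, the length of the whole sequence is at most $(K_1+1)\sum_sD_s$. For $1<s<r$, the indices that define $D_s$ lie between $k_{s-1}$ and $k_{s+1}$, so Proposition 2.2(a) gives
$$
D_s\le2\tau\|z^{k_{s+1}}-z^{k_{s-1}}\| .
$$
Since $D_1,D_r\le D$, we obtain $\sum_sD_s\le2D+4\tau\ell^*$. Thus we may take $K_q=(K_1+1)(2+4\tau K_{q-1})$. $\square$

**Remark 3.5.** In the Euclidean norm no induction is needed. By Proposition 2.2(b) and (F3), each point is $\rho_0$-separated from all later ones, where $\rho_0^2=(1-(N-1)\lambda)/N$. The length is then at most $\tau C(N,\rho_0)D$.

**Theorem 3.6 (Global convergence).** *Assume that Algorithm B satisfies A.1 and A.2, and that the sequence $\{x^k\}$ generated by Algorithm 1 is bounded. Suppose that one of the following holds:*

*(a) $\Phi$ is continuous and A.3 holds with $\lambda<1/(N-1)$;*

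*(b) $\Phi$ has an $L$-Lipschitz gradient and A.4 holds.*

*Then $\{x^k\}$ has finite length and converges to a critical point of $\Phi$. Moreover,*
$$
\min_{j<k}\operatorname{dist}(0,\partial\Phi(y^j))=O(1/k).
$$

*Proof.* We have $\|d^k\|_2\le\|x^{k+1}-x^k\|_2\le2\|d^k\|_2$. In case (a), finite length follows from Theorem 3.4.

In case (b), A.2 gives $\|\nabla\Phi(x^k)\|_2\le(\beta+L)\|d^k\|_2$. Let $j>k$ and $r=\|x^j-x^k\|_2$. The line search never increases $\Phi$, so A.1 gives
$$
\nu\|d^k\|_2^2\le\Phi(x^k)-\Phi(x^j)\le(\beta+L)\|d^k\|_2\,r+\tfrac L2r^2 .
$$
Hence $r\ge c\|d^k\|_2$, where $c=\min\{1,\nu/(\beta+2L)\}$. Applying Theorem 3.2 to $x^0,\dots,x^n$ and letting $n\to\infty$, we get
$$
\sum_k\|d^k\|_2\le c^{-1}C(N,\rho)\operatorname{diam}\{x^k\}.
$$

In both cases, $x^k$ and $y^k$ have a common limit $x^*$. By A.2, the numbers $\operatorname{dist}(0,\partial\Phi(y^k))$ are summable, which gives the rate. Closedness of the graph of $\partial\Phi$ gives $0\in\partial\Phi(x^*)$. $\square$

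We turn to sharpness. **For the rest of this section, $\lambda=1/(N-1)$, and the norm is strictly convex, $C^1$ away from the origin, and invariant under permutations of the coordinates.** This includes $\ell_p$ for $1<p<\infty$.

Let $J_v$ be the derivative of the norm at $v\ne0$, which is the norming functional of $v$. Let $e_1,\dots,e_N$ be the standard basis and $\mathbf 1=\sum_ie_i$. Let $w_i$ be the unit vector in the direction $e_i-\mathbf 1/N$. Then $\sum_iw_i=0$.

**Lemma 3.7.** *There are $e\in\{\mathbf 1,-\mathbf 1\}$ and an open cone $\Omega\subset\mathbb R^N\setminus\{0\}$ such that $\Omega$ contains every half-line $e+[0,\infty)w_i$, and*
$$
J_v(u)>-\lambda\|u\|\qquad\text{for all }u,v\in\Omega.\tag{5}
$$

*Proof.* By symmetry, $J_{\pm\mathbf 1}(w_i)=0$, and $J_{w_i}(\mathbf 1)$ does not depend on $i$. Choose $e$ so that $J_{w_i}(e)\ge0$. Let $\Sigma$ be the compact set of unit vectors $aw_i+be$ with $a,b\ge0$ and $1\le i\le N$. Let $\Sigma^+$ be the part where $b>0$.

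Take $v=aw_i+be\in\Sigma$. The derivative of a convex function is nondecreasing along lines, so $J_v(e)\ge0$, $J_v(w_i)\ge0$ and $a\le\|v\|=1$. If $b>0$, strict convexity gives $a<1$ and $J_v(w_i)<1$.

The functional $J_v$ is invariant under the permutations that fix $i$. Since $\sum_jw_j=0$, this gives $J_v(w_j)=-\lambda J_v(w_i)$ for $j\ne i$. For every $u=a'w_j+b'e\in\Sigma$, it follows that
$$
J_v(u)\ge-\lambda a'J_v(w_i).
$$
Thus $H(u,v)=J_v(u)+\lambda$ is positive on $\Sigma\times\Sigma$ whenever at least one argument lies in $\Sigma^+$.

For $u\in\Sigma^+$, put
$$
m(u)=\min_{v\in\Sigma}\min\{H(u,v),H(v,u)\}>0 .
$$
The function $H$ is uniformly continuous on pairs of unit vectors. So $u$ has an open neighbourhood $V_u$ in the unit sphere such that replacing $u$ by a point of $V_u$, in either argument, changes $H$ by less than $m(u)/2$, whatever the other argument is. On $V_u\times V_v$ we then have
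$$
H>H(u,v)-\tfrac12m(u)-\tfrac12m(v)\ge0 .
$$
Let $\Omega$ consist of the positive multiples of the points of $\bigcup_{u\in\Sigma^+}V_u$. $\square$

Call a $C^\infty$ curve $\gamma:[0,1]\to\mathbb R^N$ *admissible* if all its derivatives $\gamma'(t)$ and difference quotients $(\gamma(t)-\gamma(s))/(t-s)$ lie in $\Omega$. These vectors form a compact set. We lengthen admissible curves by adding finer and finer oscillations in a cyclic order of directions. This idea is borrowed from the laminates on $T_N$-configurations used in convex integration [17].

**Lemma 3.8.** *Let $\gamma$ be admissible, with $\gamma'=p$ on a nondegenerate compact interval $I$. Let $w\in\mathbb R^N$ and $0<\epsilon<R$ satisfy $p+[-\epsilon,R-\epsilon]w\subset\Omega$. For every $\theta\in(0,1)$ there is an admissible curve $\tilde\gamma=\gamma+\psi w$, with $\psi$ supported in $I$ and $\sup|\psi|\le\theta$, such that*
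$$
\tilde\gamma'=p-\epsilon w\ \text{ on }I^-,\qquad\tilde\gamma'=p+(R-\epsilon)w\ \text{ on }I^+ .
$$
*Here $I^\pm\subset I$ are disjoint finite unions of compact intervals with*
$$
|I^-|\le(1-\epsilon/R)|I|,\qquad|I^-|+|I^+|\ge(1-\theta)|I| .
$$

*Proof.* Mollifying a slightly narrowed tent function gives $\psi_0\in C_c^\infty(0,1)$ with $-\epsilon\le\psi_0'\le R-\epsilon$, such that:

- $\psi_0'=R-\epsilon$ on an interval of length $(1-\theta/2)\epsilon/R$;
- $\psi_0'=-\epsilon$ on an interval of length $(1-\theta/2)(1-\epsilon/R)$.

Choose a compact interval $I'$ in the interior of $I$ with $|I'|=(1-\theta/2)|I|$. Divide $I'$ into $n$ equal parts, and place on each a rescaled copy of $\psi_0$ with the same slopes. This defines $\psi$ and $I^\pm$, and $\sup|\psi|=O(1/n)$.

It remains to check the difference quotient of $\tilde\gamma$ at $s,t$, read as a derivative if $s=t$. If both points lie in $I$, the quotient lies on the segment $p+[-\epsilon,R-\epsilon]w$. If neither lies in $I'$, it is unchanged. In the remaining case, one point lies in $I'$ and the other outside $I$. Then $|t-s|$ is bounded below independently of $n$, so the quotient changes by $O(1/n)$. Since $\Omega$ is open, $\tilde\gamma$ is admissible for large $n$. $\square$

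**Theorem 3.9 (Sharpness).** *Let the norm be strictly convex, $C^1$ away from the origin and permutation invariant. There is a continuous curve $\gamma:[0,1]\to\mathbb R^N$ of infinite length, smooth on $[0,1)$, such that both $\gamma$ and its time reversal are $\frac1{N-1}$-self-contracted.*

*Proof.* We first make a curve long on one interval. Let $\gamma$ be admissible with $\gamma'=e$ on $I$, and let $R\ge2$. Extend $w_1,\dots,w_N$ periodically, and put
$$
p_0=e,\qquad p_n=p_{n-1}-\epsilon w_n .
$$
Because $\sum_{i=1}^Nw_i=0$, we have $\|p_n-e\|\le N\epsilon$ for *all* $n$. By Lemma 3.7 and compactness, we can choose $0<\epsilon\le1/N$ so that every segment
$$
p_{n-1}+[-\epsilon,R-\epsilon]w_n=p_n+[0,R]w_n
$$
lies in $\Omega$. Choose positive numbers $\theta_n$ with sum $\theta\le1/4$.

Put $E_0=I$. At stage $n$, the curve has derivative $p_{n-1}$ on a finite union $E_{n-1}$ of disjoint intervals. Apply Lemma 3.8 to these intervals one after another, with direction $w_n$ and tolerance $\theta_n$. Let $E_n$ be the union of the resulting sets $I^-$. The sets $I^+$ are never modified again, and on them the derivative has norm
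$$
\|p_n+Rw_n\|\ge\|e+Rw_n\|-1\ge R-1 .
$$
We have $|E_n|\le(1-\epsilon/R)^n|I|$. Stop when $|E_n|\le|I|/4$. The sets $I^+$ then have total measure at least $|I|/2$. The new curve is admissible, has length at least $(R-1)|I|/2$ on $I$, agrees with $\gamma$ outside $I$, and is within $\theta$ of $\gamma$ everywhere.

Now start from $\gamma(t)=te$. For $m=1,2,\dots$, carry out this construction on $[1-2^{1-m},1-2^{-m}]$ with $R=2^{m+1}+1$ and $\theta=2^{-m-1}$. The limit curve is continuous on $[0,1]$, smooth on $[0,1)$, and has length at least one on each of these intervals. Each of its chords is a chord of the curve at some finite stage. Hence
$$
\gamma(t)-\gamma(s)\in\Omega\qquad\text{for all }s<t.\tag{6}
$$

For $t_1<t_2<t_3$, put $u=\gamma(t_2)-\gamma(t_1)$ and $v=\gamma(t_3)-\gamma(t_2)$. By (5) and (6),
$$
\|u+v\|\ge J_v(u+v)\ge\|v\|-\lambda\|u\| .
$$
This is the inequality of Definition 2.1. Exchanging $u$ and $v$ gives it for the reversed curve. $\square$

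**Corollary 3.10.** *Let $h>0$ and $0<\alpha<1/h$, and let Algorithm B be the gradient step $y^k=x^k-h\nabla\Phi(x^k)$. There are a bounded function $\Phi$ with Lipschitz gradient and a point $x^0$ for which Algorithm 1 generates a bounded sequence of infinite length. This run satisfies A.1, A.2, and A.3 in the Euclidean norm with $\lambda=1/(N-1)$. It also satisfies the inequality of A.4 for any $N-1$ later iterates, with $\rho=1/(N-1)$.*

*Proof.* Let $\Gamma:[0,\infty)\to\mathbb R^N$ parametrize the Euclidean curve of Theorem 3.9 by arc length. All the oscillations are orthogonal to $e$, so $\langle e,\Gamma'\rangle>0$. Put
$$
c(s)=\min_{[0,s+1]}\frac{\langle e,\Gamma'\rangle}{\|e\|_2}\in(0,1],\qquad\kappa(s)=1+\max_{[0,s+1]}\|\Gamma''\|_2 .
$$
Then $\|\Gamma(t)-\Gamma(s)\|_2\ge c(s)\min\{1,t-s\}$ for $t\ge s$.

For $0<\epsilon<1$, define
$$
\sigma(s)=\epsilon\int_s^\infty\exp(-t)\frac{c(t)^2}{\kappa(t)}\,dt,\qquad P(s)=\Gamma(s+\sigma(s))-\Gamma(s).
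$$
Both $\sigma(s)$ and $|\sigma'(s)|$ are at most $\epsilon\exp(-s)c(s)^2/\kappa(s)$. Consequently
$$
\sigma(s)/2\le\|P(s)\|_2\le\sigma(s),\qquad\|P'(s)\|_2\le2\epsilon\exp(-s)c(s)^2 .
$$
Put $s_0=0$ and $s_{k+1}=s_k+\sigma(s_k)$, so that $s_k\to\infty$. The points $x^k=\Gamma(s_k)$ form a bounded sequence of infinite length. It satisfies A.3 by Theorem 3.9. The claim about $N-1$ later iterates follows from (5), (6) and (F3) with $r=N-1$.

It remains to construct $\Phi$. Put $p^k=x^{k+1}-x^k=P(s_k)$ and $f_k=\sum_{j\ge k}\|p^j\|_2^2$. Then
$$
f_k\le\epsilon c(s_k)^2\sum_{j\ge k}\exp(-s_j)(s_{j+1}-s_j)\le3\epsilon c(s_k)^2 .
$$
For $k<l$, write $c=c(s_k)$, $\Delta=s_l-s_k$ and $r=\|x^l-x^k\|_2\ge c\min\{1,\Delta\}$. We have
$$
\|p^l-p^k\|_2\le2\epsilon c^2\min\{1,\Delta\}\le2\epsilon r .
$$
Consider the remainder
$$
T=f_l-f_k+\langle p^k,x^l-x^k\rangle=\sum_{j=k}^{l-1}\langle p^k-p^j,p^j\rangle .
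$$
If $\Delta\le1$, the second expression gives $|T|\le2\epsilon c^2\Delta^2\le2\epsilon r^2$. If $\Delta>1$, the first gives $|T|\le3\epsilon c^2+\epsilon c^2r\le4\epsilon r^2$. With $k$ and $l$ exchanged, the remainder is $-T+\langle p^k-p^l,x^l-x^k\rangle$, whose modulus is at most $6\epsilon r^2$.

By (F4), there is a bounded $f$ with $6c_N\epsilon$-Lipschitz gradient and $\nabla f(x^k)=-p^k$. Put $\Phi=f/(2h)$ and $L=3c_N\epsilon/h$. At $x^k$, the gradient step gives $d^k=p^k/2$, and
$$
\Phi(y^k+d^k)-\Phi(y^k)\le-\Big(\frac1h-\frac{3L}2\Big)\|d^k\|_2^2 .
$$
For small $\epsilon$, the line search therefore accepts $\eta_k=1$ and moves to $x^{k+1}$. Finally, A.1 and A.2 hold with $\nu=1/h-L/2$ and $\beta=1/h+L$. $\square$

## 4. Application

Condition A.3 involves all triples of iterates, whereas the analysis of an algorithm usually gives an inequality for one step. Theorem 3.4 converts one into the other when the error is small. We apply this to
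$$
\min_{x\in\mathbb R^N}\Phi(x):=g(F(x)),\tag{7}
$$
where $g:\mathbb R^m\to\mathbb R$ is convex and $C^1$, and $F:\mathbb R^N\to\mathbb R^m$ is $C^1$. Such a $\Phi$ need not be convex, and by [3] it need not have the KL property. The application needs only some positive $\lambda$ in Theorem 3.4, not the sharp value.

Put
$$
\Lambda_N=\frac{4N}{N-1}K(N,1/N),\qquad\varepsilon_N=\frac1{N\Lambda_N}.
$$

**Lemma 4.1.** *Suppose that $z^0,\dots,z^n$ satisfy*
$$
\|z^{k+1}-z^l\|\le\|z^k-z^l\|+\varepsilon_N\|z^{k+1}-z^k\|\qquad(k<l).\tag{8}
$$
*Then the length of the sequence is at most $\Lambda_N\|z^n-z^0\|$.*

*Proof.* We use induction on $n$; the case $n\le1$ is clear. Let $i<j<l\le n$. By the induction hypothesis, $z^i,\dots,z^j$ has length at most $\Lambda_N\|z^j-z^i\|$. Summing (8) over $i\le k<j$ therefore gives (2) with $\lambda=1/N$. Theorem 3.4 and Proposition 2.2(a) now give the bound for $z^0,\dots,z^n$. $\square$

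**Corollary 4.2.** *Let $\Phi$ in (7) be bounded below and have an $L$-Lipschitz gradient. Run Algorithm 1 with $y^k=x^k-h\nabla\Phi(x^k)$, where $0<h\le1/L$ and $\alpha\ge1/(2h)$. Suppose that $\{x^k\}$ has an accumulation point $x^*$ at which the Jacobian $F'(x^*)$ is surjective. Then $\{x^k\}$ has finite length and converges to $x^*$, which is a global minimizer of $\Phi$.*

*Proof.* Put $v^k=\nabla\Phi(x^k)$ and $t_k=h(1+\eta_k)$, so that $x^{k+1}=x^k-t_kv^k$. The descent lemma and the Armijo test give
$$
\Phi(x^{k+1})\le\Phi(x^k)-\tfrac12t_k\|v^k\|_2^2 .\tag{9}
$$
Hence $v^k\to0$ and $\nabla\Phi(x^*)=0$. Surjectivity gives $\nabla g(F(x^*))=0$, so $x^*$ is a global minimizer.

Choose $\sigma>0$ and an open ball $U$ of radius $r$ about $x^*$ such that, for all $x,z\in U$ and $u\in\mathbb R^m$,
$$
\|F'(x)^\top u\|_2\ge\sigma\|u\|_2,\qquad\|F(z)-F(x)-F'(x)(z-x)\|_2\le\sigma\varepsilon_N\|z-x\|_2 .
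$$
Convexity of $g$ then yields
$$
\Phi(z)\ge\Phi(x)+\langle\nabla\Phi(x),z-x\rangle-\varepsilon_N\|\nabla\Phi(x)\|_2\|z-x\|_2\qquad(x,z\in U).\tag{10}
$$
Let $x^k,z\in U$ with $\Phi(z)\le\Phi(x^{k+1})$. By (9) and (10),
$$
\begin{aligned}
\|x^{k+1}-z\|_2^2&=\|x^k-z\|_2^2+2t_k\langle v^k,z-x^k\rangle+t_k^2\|v^k\|_2^2\\
&\le\|x^k-z\|_2^2+2\varepsilon_N\|x^{k+1}-x^k\|_2\|x^k-z\|_2 .
\end{aligned}
$$
Thus $\|x^{k+1}-z\|_2\le\|x^k-z\|_2+\varepsilon_N\|x^{k+1}-x^k\|_2$.

Choose $k_0$ such that $\|x^{k_0}-x^*\|_2<r/(2\Lambda_N)$ and every step from $k_0$ on is shorter than $r/2$. If $x^{k_0},\dots,x^n$ lie in $U$, then the finite sequence $x^{k_0},\dots,x^n,x^*$ satisfies (8). Lemma 4.1 gives
$$
\sum_{k=k_0}^{n-1}\|x^{k+1}-x^k\|_2+\|x^n-x^*\|_2<r/2 .
$$
In particular $x^{n+1}\in U$, so by induction this bound holds for all $n\ge k_0$. The sequence has finite length, and its limit must be $x^*$. $\square$

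## 5. Conclusion

Bounded $\lambda$-self-contracted sequences in $\mathbb R^N$ have finite length in every norm when $\lambda<1/(N-1)$, and this range is exact for $\ell_p$ with $1<p<\infty$. For bounded runs of Algorithm 1 satisfying A.1 and A.2 on a function with Lipschitz gradient, robust separation from the convex hull of any $N$ later iterates replaces the KL property. Separation from $N-1$ later iterates does not ensure finite length.

Conditions A.3 and A.4 concern the iterates and must be verified for each method, as in Section 4. We have not determined the best constant $K(N,\lambda)$, the exact threshold for each individual norm, or the threshold for the weaker cone property of [10].
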